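# Limit Laws and Bootstrap Validity for Spectral Model Selection in Blockmodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhadra, Tang and Sengupta (2025) choose among the stochastic, degree-corrected and popularity-adjusted blockmodels (SBM, DCBM, PABM) by using minimized spectral clustering losses as test statistics. They prove that each loss is $O(1/d)$ under its own model, where $d$ is the average degree, and leave the validity of their bootstrap open. For $n$ nodes, edge probabilities of a common order, and any $d\gg\log n$, we show that all three losses are asymptotically normal at the scale $1/(d\sqrt n)$, and we settle the bootstrap question. Under the SBM the bootstrap is valid. Under the DCBM the usual degree-based plug-in bootstrap is valid for $d\gg\sqrt n$, but its Type-I error can tend to one whenever $d\ll\sqrt n$. A moment-matched fit restores the nominal level for every $d\gg\log n$. The calibrated tests detect squared relative departures of any order larger than $1/(d\sqrt n)$. For SBM versus DCBM this improves the earlier guarantee by a factor $\sqrt n$, and for DCBM versus PABM the earlier guarantee required a departure of constant order.

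## 1 Introduction

Three nested models are commonly fitted to networks with communities. In the SBM, an edge probability depends only on the communities of its endpoints. The DCBM gives each node a degree parameter (Karrer and Newman, 2011), and the PABM gives each node one parameter per community (Sengupta and Chen, 2018). Each step up this hierarchy adds order $n$ parameters, so one wants a calibrated test of whether the step is needed.

Existing tools include likelihood ratios (Yan et al., 2014), residual eigenvalues (Lei, 2016), cross-validation (Li et al., 2020), chi-square statistics (Zhang and Amini, 2023), cycle counts (Jin et al., 2025) and e-values (Yanchenko et al., 2026). Mukherjee and Sen (2017) found detection thresholds for one-sided degree corrections in a two-block model.

Bhadra, Tang and Sengupta (2025), henceforth BTS, cover the whole hierarchy with three spectral losses $Q_1,Q_2,Q_3$, used both to cluster and to test. Their Theorems 3.1–3.5 show that each minimized loss is $O(1/d)$ under its own model, that the minimizers recover the labels, and that $Q_1$ and $Q_2$ are $\gg1/d$ under sufficiently distant alternatives. These orders do not determine a critical value. BTS obtain one from a parametric bootstrap and pose its validity as an open problem.

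We sharpen these theorems in three ways.

1. We replace the $O(1/d)$ bounds by normal limits, with explicit leading mean and variance (Theorem 3.1).
2. We prove that the SBM bootstrap is valid, that the plug-in DCBM bootstrap breaks down at $d\asymp\sqrt n$, and that a moment-matched fit repairs it (Theorems 3.2–3.4).
3. We find the limiting power of the first test and a lower bound on that of the second (Theorems 3.2 and 3.5). Both reach the best possible order of separation.

The closest distributional result is by Brahma et al. (2026), who prove normal limits for Frobenius distances between eigenprojections of networks. Under the SBM, $Q_1$ is half of such a squared distance, so we do not claim null normality of $Q_1$ by itself as new. Tang and Priebe (2018) give first-order limits for within-block variances of spectral embeddings. The closest bootstrap result is by Shao and Le (2024), who identify plug-in bias for subgraph counts in the Chung–Lu model and reduce it by a second bootstrap level.

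The main difficulty is that the centering of each loss is a series in $1/d$, and for $d$ near $\log n$ an unbounded number of its terms can exceed the standard deviation. We control all of them at once. For this we use an all-order perturbation expansion, as Xia (2021) does for Gaussian noise, and walk counting in the spirit of Erdős et al. (2013). Our fit adapts the moment matching of Tian et al. (2017) and Wu and Yang (2020) to star counts, whose link with degree moments appears in Bickel et al. (2011).

Section 2 describes the tests, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the supplementary material.

*Notations, models, and setup.* The adjacency matrix $A$ is symmetric with zero diagonal, and $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ independently for $i<j$. The number of communities $K\ge2$ is known and fixed. Node $i$ has label $\tau_i$, and $\mathcal G_k=\{i:\tau_i=k\}$ has size $n_k$. The models of types $a=1,2,3$ are
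$$P_{ij}=\Omega_{\tau_i\tau_j}\ \ (\text{SBM}),\qquad P_{ij}=\theta_i\theta_j\Omega_{\tau_i\tau_j}\ \ (\text{DCBM}),\qquad P_{ij}=\lambda_{i\tau_j}\lambda_{j\tau_i}\ \ (\text{PABM}).$$
These formulas also define $P_{ii}$. Put $K_1=K_2=K$, $K_3=K^2$, and
$$d_{il}=\sum_{j\in\mathcal G_l}P_{ij},\quad d_i=\sum_l d_{il},\quad O_{kl}=\sum_{i\in\mathcal G_k}d_{il},\quad O_k=\sum_lO_{kl},\quad d=\frac1n\sum_id_i,\quad \rho=\frac dn .$$
Let $Z$ be the $n\times K$ membership matrix and $J_k$ the diagonal projection onto the coordinates in $\mathcal G_k$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2\to\infty}$ for the spectral norm, the Frobenius norm and the largest row norm. Further, $L=\lceil\log n\rceil$, $(x)_r=x(x-1)\cdots(x-r+1)$, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for a fixed $\alpha\in(0,1)$. "With high probability" means with probability tending to one.

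## 2 Methodology

### 2.1 Objective functions and community detection

Let $\widehat U$ contain orthonormal eigenvectors of $A$ for its $K_a$ eigenvalues of largest modulus, and let $\widehat U_i$ be its rows. For $t\in[K]^n$, the BTS losses are
$$Q_a(t)=\sum_{k=1}^K\ \min_{\mathcal C}\sum_{i:t_i=k}\operatorname{dist}(\widehat U_i,\mathcal C)^2 .$$
The *centre* $\mathcal C$ ranges over points if $a=1$, lines through the origin if $a=2$, and $K$-dimensional linear subspaces if $a=3$. Given estimated labels $\widehat\tau$, the test statistic is $T_a=Q_a(\widehat\tau)$. BTS take $\widehat\tau$ to minimize $Q_a$. We also allow other estimators.

### 2.2 Bootstrap-based model selection

Let $D_{il},D_i,\widehat O_{kl},\widehat O_k,\widehat d,\widehat n_k$ be the analogues of $d_{il},d_i,O_{kl},O_k,d,n_k$ computed from $A$ and $\widehat\tau$. For $\widehat\tau_i=k$ and $\widehat\tau_j=l$, the plug-in fits are
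$$\widehat P^{(1)}_{ij}=\frac{\widehat O_{kl}}{\widehat n_k\widehat n_l},\qquad \widehat P^{(2)}_{ij}=D_iD_j\frac{\widehat O_{kl}}{\widehat O_k\widehat O_l}.\tag{1}$$
Fitted probabilities are truncated to $[0,1]$ if necessary. BTS give no formula for the DCBM fit, and we use the standard one of Karrer and Newman (2011).

Given a fit, let $T_a^*$ be the minimum of $Q_a$ for a network drawn from it. The bootstrap test rejects when the $p$-value $\mathbb P(T_a^*\ge T_a\mid A)$ is at most $\alpha$.

### 2.3 A moment-matched fit

Observed degrees are more dispersed than expected degrees, so $\widehat P^{(2)}$ overstates the heterogeneity. However, the law of the minimized loss is invariant under permuting nodes. It therefore suffices to estimate the *distribution* of the expected degrees in each community.

For $1\le r\le4L+1$, define the star counts
$$N_{kl,r}=\sum_{i:\widehat\tau_i=k}D_{il}\,(D_i-1)_{r-1}.$$
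Under a DCBM these are nearly unbiased for $(O_{kl}/O_k)\sum_{i\in\mathcal G_k}d_i^r$. With $\widehat\omega=\max\{2,\log(\widehat d/\log n)\}$, set
$$\mathcal D(y)=\max_{k,\,l,\,r\le4L+1}\ \frac{\big|N_{kl,r}-(\widehat O_{kl}/\widehat O_k)\sum_{i:\widehat\tau_i=k}y_i^r\big|}{n(\widehat\omega\widehat d\,)^r}.$$
For $\widehat\tau_i=k$, restrict $y_i$ to the interval spanned by the observed degrees of cluster $k$, enlarged by $\widehat d/\widehat\omega$ on each side. Choose any such $y$ that minimizes $\mathcal D$ to within $\frac12(n\widehat d\,)^{-1/2}$, and define $\widetilde P$ by replacing $D_iD_j$ with $y_iy_j$ in (1).

The *matched test* rejects the DCBM if $\mathcal D(y)>(n\widehat d\,)^{-1/2}$, or if the bootstrap $p$-value of $T_2$ under $\widetilde P$ is at most $\alpha$.

**Remark 2.1 (Computation).** Replace the empirical distribution of $y$ in each cluster by a probability vector on $n$ equally spaced points of its interval. Minimizing $\mathcal D$ is then a linear program. Round its solution to $\widehat n_k$ atoms by taking quantiles. Under the assumptions below, these two steps change $n^{-1}\sum_i(y_i/\widehat d\,)^r$ by at most $C^r/n$. They change $\mathcal D$ by $O(1/(n\widehat\omega))$, which is within the tolerance.

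### 2.4 Summary of the workflow

Estimate the labels, by default with the minimizer of $Q_2$. Test the SBM with $T_1$ and $\widehat P^{(1)}$. If it is rejected, apply the matched test, and select the PABM if that test also rejects. Under the SBM the minimizers of $Q_1$ and $Q_2$ agree with high probability (Lemma 3.1), so $T_1$ is then the BTS statistic.

## 3 Theoretical results

We call a model of type $a$ *regular* if the following hold for a constant $c>0$.

- **A1.** $n_k\ge cn$ for all $k$.
- **A2.** $d\gg\log n$, and $c\rho\le P_{ij}\le\min\{\rho/c,\,1-c\}$ for all $i,j$.
- **A3.** The $K_a$-th singular value of $P$ is at least $cd$.

Balance, the degree range and the spectral gap are as in BTS. The entrywise bounds in A2 are additional. Some such condition is needed for a nondegenerate limit: if no edges join different communities, then $Q_2(\tau)=0$ with high probability.

We require one property of the label estimator.

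- **R.** With high probability, $\widehat\tau=\tau$ up to a permutation of $[K]$.

The next lemma verifies R for the first two models and for a fixed neighbourhood of each.

**Lemma 3.1.** *Let $P^0$ be regular of type $a\in\{1,2\}$, with density $\rho$. There is $c_*=c_*(c,K)>0$ such that, if $\max_{i,j}|P_{ij}-P^0_{ij}|\le c_*\rho$, then minimizers of $Q_a$ satisfy R under $P$.*

In particular, the minimizer of $Q_2$ satisfies R under every regular DCBM. Theorem 3.5 of BTS gives R for the minimizer of $Q_3$ under their conditions B1–B4.

For a regular model, choose an orthonormal basis $U$ of the range of $P$ with each column supported on one community. For $a\le2$, column $k$ is supported on $\mathcal G_k$ and is nonnegative. Put $B=U^\top PU$ and $w_j=B^{-1}U_j$. The matrix $\Gamma_k=U^\top J_kU$ is a coordinate projection. Let $R_k=I$ if $a=1$, and $R_k=I-\Gamma_k$ otherwise. Define
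$$\Sigma_i=\sum_{j}P_{ij}(1-P_{ij})R_{\tau_i}w_jw_j^\top R_{\tau_i},\qquad \bar\mu_a(P)=\sum_i\operatorname{tr}\Sigma_i,\qquad \sigma_a^2(P)=2\sum_i\operatorname{tr}(\Sigma_i^2).$$

**Theorem 3.1.** *Let $P$ be regular of type $a\in\{1,2,3\}$, and let R hold. Then $\bar\mu_a(P)\asymp1/d$ and $\sigma_a(P)\asymp1/(d\sqrt n)$. There is a deterministic $\mu_a(P)=\bar\mu_a(P)+O(d^{-2})$ such that*
$$\frac{T_a-\mu_a(P)}{\sigma_a(P)}\ \Longrightarrow\ N(0,1).$$

To describe alternatives, associate with a PABM $P$ the population versions of (1):
$$P^{(1)}_{ij}=\frac{O_{kl}}{n_kn_l},\qquad P^{(2)}_{ij}=d_id_j\frac{O_{kl}}{O_kO_l}\qquad(i\in\mathcal G_k,\ j\in\mathcal G_l).$$
When testing type $a\in\{1,2\}$, we assume the following.

- **B.** $P$ is a PABM satisfying A1 and A2, and $P^{(a)}$ is regular of type $a$.

The rank of $P$ need not be $K^2$. Condition A3 for $P^{(a)}$ says that the smallest singular value of $O=(O_{kl})$ is $\gtrsim nd$. Hence every regular DCBM satisfies B for both values of $a$.

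With $U$ and $R_k$ taken from $P^{(a)}$, define
$$\epsilon_a=\frac{\|P-P^{(a)}\|_F}{d},\qquad \chi_a=\sum_k\big\|J_k(I-UU^\top)PZ\,(U^\top P^{(a)}Z)^{-1}R_k\big\|_F^2 .$$
Lemma S5 shows that $\chi_a\asymp\epsilon_a^2$, and that for a DCBM
$$\chi_1=\sum_k\frac1{n_k}\sum_{i\in\mathcal G_k}\Big(\frac{\theta_i}{\bar\theta_k}-1\Big)^2,\qquad\bar\theta_k=\frac1{n_k}\sum_{i\in\mathcal G_k}\theta_i .\tag{2}$$

### 3.1 Stochastic blockmodel

One formula gives both the level and the power of the first test.

**Theorem 3.2.** *Let R and B hold with $a=1$. The bootstrap test based on $T_1$ and $\widehat P^{(1)}$ rejects with probability*
$$\Phi\Big(\frac{\chi_1}{\sigma_1(P^{(1)})}-z_\alpha\Big)+o(1).$$
*In particular, its level tends to $\alpha$ under every regular SBM. Its power tends to one if and only if $\epsilon_1^2\gg1/(d\sqrt n)$.*

**Remark 3.1.** By (2), the heterogeneity condition in Theorem 3.2 of BTS is $\chi_1\gg1/d$. Ours is weaker by a factor $\sqrt n$. With labels from $Q_2$, the theorem applies to every regular DCBM. With labels from $Q_1$, it applies throughout the neighbourhood in Lemma 3.1.

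### 3.2 Degree-corrected blockmodel

Under the DCBM, plugging in the observed degrees shifts the bootstrap distribution. Let $S_{k,r}=\sum_{i\in\mathcal G_k}d_i^r$ and $\Psi_{kl}=O_{kl}/(O_kO_l)$. Define
$$\beta_{klk'}=\frac{S_{k,1}\Psi_{kl}S_{l,3}\{(\Psi^{-1})_{k'l}\}^2}{S_{l,2}^2\,S_{k',2}},\qquad b=\sum_{k,l}\sum_{k'\ne k}\beta_{klk'}\Big(\frac{2S_{l,1}}{S_{l,2}}+\frac{S_{k',1}}{S_{k',2}}-\frac{3S_{l,2}}{S_{l,3}}\Big).$$

**Theorem 3.3.** *Let $P$ be a regular DCBM, and let R hold. Then $b=O(d^{-2})$. If $d\gtrsim\sqrt n$ or $|b|\gtrsim d^{-2}$, the bootstrap test based on $T_2$ and $\widehat P^{(2)}$ has Type-I error*
$$\Phi\Big(\frac b{\sigma_2(P)}-z_\alpha\Big)+o(1).$$
*Consequently:*

*(i) If $d\gg\sqrt n$, the Type-I error tends to $\alpha$.*

*(ii) Suppose that all communities have the same empirical distribution of expected degrees, and that $\chi_1\gtrsim1$. Then $b>0$ and $b/\sigma_2(P)\asymp\sqrt n/d$. The Type-I error tends to $\alpha$ if and only if $d\gg\sqrt n$, and to one if and only if $d\ll\sqrt n$.*

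For an example of (ii), take two equal communities with $\Omega_{11}=\Omega_{22}=2\Omega_{12}$. Let $\theta_i=1$ on half of each community and $\theta_i=1/2$ on the other half. If $\log n\ll d\ll\sqrt n$, the plug-in test rejects this DCBM with high probability, although all labels are recovered.

Moment matching removes the restriction on $d$.

**Theorem 3.4.** *Let $P$ be a regular DCBM, and let R hold. The Type-I error of the matched test tends to $\alpha$.*

### 3.3 Popularity-adjusted blockmodel

The matched test detects PABMs that approach the DCBM.

**Theorem 3.5.** *Let R and B hold with $a=2$. The matched test rejects with probability at least*
$$\Phi\Big(\frac{\chi_2}{\sigma_2(P^{(2)})}-z_\alpha\Big)-o(1).$$
*In particular, its power tends to one if $\epsilon_2^2\gg1/(d\sqrt n)$.*

**Remark 3.2.** Theorem 3.4 of BTS assumes that $P$ has $K^2$ eigenvalues of order $d$. Since $P^{(2)}$ has rank $K$, this forces $\epsilon_2\gtrsim1$. That theorem also imposes a condition on all large subsets of a community. Theorem 3.5 uses B and R in place of these conditions.

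A routine second-moment argument (Ingster and Suslina, 2003) confirms that the order $1/(d\sqrt n)$ cannot be lowered.

**Proposition 3.1.** *Let $P^0$ be a regular SBM, $a\in\{1,2\}$, and $0<\vartheta\ll(d\sqrt n)^{-1/2}$. For any sequence of tests, there are models of type $a+1$ satisfying B, with $\epsilon_a\asymp\vartheta$, under which the rejection probability exceeds that under $P^0$ by at most $o(1)$.*

## 4 Discussion

The spectral losses carry enough information for rate-optimal model selection, provided that their centering is estimated to within $o(1/(d\sqrt n))$. Block averages achieve this under the SBM. Under the DCBM, observed degrees achieve it in general only for $d\gg\sqrt n$, while matched moments achieve it for all $d\gg\log n$.

The results are asymptotic, and we report no numerical study. They assume fixed $K$, comparable edge probabilities and exact label recovery. For PABM alternatives outside the cases noted around Lemma 3.1, R remains a hypothesis. We do not claim that the constants in the power functions are optimal.

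---

# Supplementary material

Throughout, $P^0$ is regular of type $a$. The quantities $d,\rho,U,B,w_j,R_k,\Sigma_i$ refer to $P^0$, and $\sigma=\sigma_a(P^0)$. The network is drawn from a matrix $P$ with $P_{ij}\lesssim\rho$. Put
$$\Delta=P-P^0,\quad\epsilon=\|\Delta\|_F/d,\quad \Delta'=\Delta-\operatorname{diag}(P),\quad E=A-\mathbb EA,\quad H=A-P^0=E+\Delta'.$$
Constants $C$ depend only on $K$ and the regularity constants, and may change between lines. Let $\omega=\log(d/\log n)\to\infty$. For each fixed $C$, both $\omega^CL/d$ and $\omega^C/\sqrt d$ tend to zero.

The matrix Bernstein inequality (Tropp, 2012) gives $\|E\|\lesssim\sqrt{d\log n}=o(d)$ with high probability. The singular values of $B$ are of order $d$, so $U=P^0UB^{-1}$ gives $\|U_i\|\lesssim n^{-1/2}$.

Since $\sum_jw_jw_j^\top=B^{-2}$, the matrix $\Sigma_i$ lies between two constant multiples of $\rho R_{\tau_i}B^{-2}R_{\tau_i}$. Also $R_k\neq0$, because $K\ge2$. Thus
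$$\bar\mu_a(P^0)\asymp1/d,\qquad\sigma\asymp1/(d\sqrt n).\tag{S1}$$

## S1 Proof of Lemma 3.1

We use the leave-one-out method of Abbe et al. (2020). Let $A^{(i)}=A-e_ie_i^\top E-Ee_ie_i^\top$, which is independent of row $i$ of $E$. Let $\Pi$ and $\Pi^{(i)}$ be the leading rank-$K$ eigenprojections of $A$ and $A^{(i)}$. Write $\zeta=\|\Pi\|_{2\to\infty}$ and $\zeta_i=\|\Pi^{(i)}\|_{2\to\infty}$. The following bounds hold for all $i$ with high probability.

Both $A$ and $A^{(i)}$ are within $2c_*d$ of $P^0$ in spectral norm, so for small $c_*$ they have a gap of order $d$. Bernstein's inequality, conditionally on $A^{(i)}$, gives $\|e_i^\top E\Pi^{(i)}\|\lesssim\sqrt{d\log n}\,\zeta_i$. By the Davis–Kahan theorem,
$$\|\Pi-\Pi^{(i)}\|\lesssim\frac{\|(A-A^{(i)})\Pi^{(i)}\|}d\le\frac{\|e_i^\top E\Pi^{(i)}\|+\|E\|\zeta_i}d=o(\zeta_i).$$
Hence $\zeta_i\le2\zeta$ and $\|e_i^\top E\Pi\|=o(d\zeta)$.

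We have $(I-UU^\top)\widehat U=(I-UU^\top)H\widehat U(\widehat U^\top A\widehat U)^{-1}$. Row $i$ of this matrix has norm
$$\lesssim d^{-1}\big(\|e_i^\top E\Pi\|+\|e_i^\top\Delta'\|+\|U_i\|\|H\|\big)\lesssim o(\zeta)+c_*n^{-1/2}.$$
It follows that $\zeta\lesssim n^{-1/2}$. By Davis–Kahan, $U^\top\widehat U$ is within $O(c_*)$ of an orthogonal matrix. After a rotation, therefore, $\|\widehat U-U\|_{2\to\infty}\lesssim c_*n^{-1/2}$.

A minimizer has loss at most $Q_a(\tau)\le\|\widehat U-U\|_F^2\lesssim c_*^2$. So each $\mathcal G_k$ contains a row within $O(c_*n^{-1/2})$ of its fitted centre. The rows of $U$ have norms of order $n^{-1/2}$. They are proportional within a community (equal if $a=1$) and orthogonal across communities. That centre is thus within $O(c_*n^{-1/2})$ of every row in $\mathcal G_k$, and at distance $\gtrsim n^{-1/2}$ from all other rows.

For small $c_*$, this matches centres and communities bijectively. A minimizer assigns every row to a nearest centre, so it recovers $\tau$. ∎

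## S2 Proof of Theorem 3.1

We prove an expansion that also covers local alternatives.

### S2.1 Series expansion

A *path sum of degree $m$* is a quantity
$$\mathsf t=n^{-|\mathcal V|}\sum_{\phi:\mathcal V\to[n]}\ \prod_{v\in\mathcal V}f_v(\phi(v))\prod_{\{v,v'\}\in\mathcal E}\frac{H_{\phi(v)\phi(v')}}\rho .$$
Here $(\mathcal V,\mathcal E)$ is a disjoint union of nontrivial paths with $m$ edges in total, so $|\mathcal V|\le2m$. At an endpoint, $f_v$ is $\sqrt n$ times a column of $U$. At an interior vertex, it is the indicator of a community.

Equivalently, $d^m\mathsf t$ is a product of scalars $u^\top HJ_{k_1}H\cdots Hu'$, where $u,u'$ are columns of $U$. In particular, $|\mathsf t|\le(\|H\|/d)^m$.

Define the linear map
$$\mathcal LH=\sum_kJ_k(I-UU^\top)HUB^{-1}R_k,$$
which satisfies $\|\mathcal LH\|_F\lesssim\|H\|/d$.

**Lemma S1.** *If $\|H\|/d$ is below a small constant, then $Q_a(\tau)=\sum_{m\ge2}F_m$, where $F_2=\|\mathcal LH\|_F^2$. Each $F_m$ is a linear combination of terms*
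$$(\text{a product of }m\text{ entries of }dB^{-1})\times(\text{a path sum of degree }m).$$
*The list of terms and their coefficients depend only on $a,K,m$. The absolute values of the coefficients sum to at most $C^m$.*

*Proof.* Set $Y_0=U$ and
$$Y_m=HY_{m-1}B^{-1}-\sum_{p+p'=m-1}Y_pU^\top HY_{p'}B^{-1}.$$
Comparison with the Catalan recursion shows that $Y_m$ has at most $8^m$ terms. Each is $\pm H^pU$ times a product of matrices $B^{-1}$ and $U^\top H^{p'}U$, with $m$ factors $H$ and $m$ factors $B^{-1}$ in all. Hence $Y=\sum_mY_m$ converges.

By induction, $U^\top Y_m=0$ for $m\ge1$. Summing the recursion gives $AY=Y(B+U^\top HY)$. The eigenvalues of $A$ on the range of $Y$ therefore have modulus at least $cd-2\|H\|>\|H\|$. By Weyl's inequality, at most $K_a$ eigenvalues of $A$ exceed $\|H\|$ in modulus. So $\widehat U=Y(Y^\top Y)^{-1/2}$ up to a rotation.

Put $X=Y-U$, $G_k=X^\top J_kX$ and $G=\sum_kG_k$. Since $J_kU=U\Gamma_k$ and $U^\top X=0$,
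$$\widehat U^\top J_k\widehat U=(I+G)^{-1/2}(\Gamma_k+G_k)(I+G)^{-1/2}.\tag{S2}$$
We have $Q_1(\tau)=\operatorname{tr}\{G(I+G)^{-1}\}$. For $a=2,3$, the loss $Q_a(\tau)$ is the sum over $k$ of the eigenvalues of (S2) that lie near zero, the others lying near one.

In each case $Q_a(\tau)=\varphi(G_1,\dots,G_K)$, where $\varphi$ depends only on $a,K$, is analytic near zero, and vanishes at zero. The linear part of (S2) is $G_k-(G\Gamma_k+\Gamma_kG)/2$, so the linear part of $\varphi$ is $\sum_k\operatorname{tr}(R_kG_k)$.

The Taylor coefficients of $\varphi$ of order $p$ have absolute sum at most $C^p$. Inserting $I=\sum_kJ_k$ between adjacent factors $H$ shows that each entry of $G_k$ is a series of the stated form, starting in degree two. Substitute these series into $\varphi$. The coefficient bound persists because $m$ has at most $2^m$ ordered decompositions into positive integers. Finally, $Y_1=(I-UU^\top)HUB^{-1}$ gives the formula for $F_2$. ∎

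Each $F_m$ is a polynomial defined for all $H$, and the scale $d$ cancels from it. Define
$$\mathcal R=\sum_{m=3}^LF_m,\qquad\nu(P^0)=\mathbb E_{P^0}\mathcal R,\qquad\mu_a(P^0)=\bar\mu_a(P^0)+\nu(P^0).$$
If $\epsilon\to0$, then $\|H\|=o(d)$ with high probability. Since $|F_m|\le(C\|H\|/d)^m$,
$$Q_a(\tau)=F_2+\mathcal R+o_P(n^{-3}).\tag{S3}$$

### S2.2 The higher-order terms

For $a\le2$, write $P^0_{ij}=\rho x_ix_jW_{\tau_i\tau_j}$. Take $x_i=1$ if $a=1$, and $x_i=\sum_jP^0_{ij}/d$ if $a=2$. Then $x_i\asymp1$, $W_{kl}\asymp1$ and $\|W^{-1}\|\lesssim1$. Define
$$M_{k,r}=\frac1n\sum_{i\in\mathcal G_k}x_i^r,\qquad\gamma_{kl}^{r,r'}=\frac1{nd}\sum_{i\in\mathcal G_k,\ j\in\mathcal G_l}x_i^rx_j^{r'}\Delta_{ij}.$$
Column $k$ of $\sqrt n\,U$ is $x\mathbf 1_{\mathcal G_k}/\sqrt{M_{k,2}}$, and $B_{kl}/d=W_{kl}\sqrt{M_{k,2}M_{l,2}}$. We will use the condition
$$|\gamma_{kl}^{r,r'}|\lesssim\omega^{r+r'+1}/\sqrt{nd}\qquad\text{for all }k,l\text{ and }r+r'\le4L.\tag{S4}$$
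Call $P$ *local* if $P=P^0$, or if $a\le2$, $\epsilon\to0$ and (S4) holds.

**Lemma S2.** *We have $\nu(P^0)=O(d^{-2})$. If $P$ is local, then $\mathcal R=\nu(P^0)+o_P(\sigma+\epsilon^2)$.*

*Proof.* Fix a path sum $\mathsf t$ of degree $m$, with $3\le m\le L$. Let $\kappa=\max\{\epsilon,(L/d)^{1/4}\}\to0$.

*Step 1: counting.* Group the maps $\phi$ by their partition of $\mathcal V$ into level sets. The number of partitions with $|\mathcal V|-q$ blocks is at most $\binom{|\mathcal V|}q|\mathcal V|^q\le C^mm^q$.

Identify the vertices in each block, and call the distinct non-loop edges of the quotient *links*. The quotient has at most $|\mathcal V|-m$ components, this being the number of paths. Its number $e$ of links therefore satisfies
$$e\ge m-q,\qquad\text{and}\quad e\ge m-q+1\ \text{ if two of the paths meet.}\tag{S5}$$

Each traversal of a loop contributes the constant $H_{ii}=-P^0_{ii}$. Distinct links are independent, and a link of multiplicity $p$ contributes
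$$\mathbb EH_{ij}^p=g_p(P^0_{ij})+\Delta_{ij}\,\tilde g_p(P^0_{ij}),$$
where
$$g_p(y)=y(1-y)^p+(1-y)(-y)^p,\qquad\tilde g_p(y)=(1-y)^p-(-y)^p.$$
Both polynomials have degree at most $p$. Moreover $g_1=0$, and on $[0,1]$ we have $|g_p(y)|\le2y$ and $|\tilde g_p(y)|\le1$.

Expand the product over links, and call a link *marked* if it takes the summand containing $\Delta_{ij}$. There are at most $2^m$ markings. A marked partition contributes to $\mathbb E\mathsf t$ the amount
$$d^{-q}\rho^{\,e-m+q}\cdot n^{-(|\mathcal V|-q)}\sum_{\text{injective}}\ \prod_vf_v\prod_{\text{loops}}(-P^0_{ii})\prod_{\text{unmarked}}\frac{g_p(P_{ij}^0)}\rho\prod_{\text{marked}}\frac{\Delta_{ij}\tilde g_p(P^0_{ij})}\rho,\tag{S6}$$
where the sum is over injective labelings of the blocks by nodes. By (S5), $\rho^{e-m+q}\le1$. Every factor in the sum is bounded.

Let $s$ be the number of marked links. In a nonzero term, every link of multiplicity one is marked. Thus $m\ge2e-s$, and (S5) gives
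$$m\le2q+s.\tag{S7}$$

Let $|\Delta|$ be the entrywise absolute value of $\Delta$. Then $n^{-1}\mathbf 1^\top(|\Delta|/d)^p\mathbf 1\le\epsilon^p$. So, after taking absolute values and dropping injectivity, any $p$ marked links that form vertex-disjoint paths yield a factor $\epsilon^p$.

Any two links have this form. In addition, at most $2q$ vertices lie in nonsingleton blocks, so at least $m-4q$ edges avoid these vertices. Those edges are links of multiplicity one and form disjoint paths. Consequently,
$$|(\mathrm{S6})|\le C^md^{-q}\epsilon^{\max\{\min(s,2),\ m-4q\}}.\tag{S8}$$

We also need a summation bound. For $q_0\in\{1,2\}$ and $1\le\lambda\le\omega^4$,
$$\sum_{q\ge q_0}\ \sum_{m\le\min(3q,L)}(C\lambda)^m(m/d)^q\lesssim(\lambda^3/d)^{q_0}.\tag{S9}$$
Indeed, the inner sum is at most $3q(C\lambda)^{3q}(3q/d)^{q_0}(L/d)^{q-q_0}$, and $\omega^{12}L/d\to0$.

*Step 2: the mean.* The terms of $\mathbb E\mathcal R$ with $s=0$ sum to $\nu(P^0)$. By (S7), they have $q\ge2$ and $m\le2q$. So (S9) with $\lambda=1$ gives $\nu(P^0)=O(d^{-2})$.

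By (S8), the terms with $s\ge2$ total at most
$$\epsilon^2\sum_{m=3}^L\sum_{q\le2m}C^m(L/d)^q\epsilon^{(m-2-4q)_+}\le\epsilon^2\sum_{m\ge3}C^m\kappa^{m-2}=o(\epsilon^2).$$

The terms with $s=1$ vanish if $P=P^0$. Otherwise $a\le2$, and (S7) gives $q\ge1$ and $m\le3q$. Dropping injectivity in (S6) costs at most $C^md^{-q}/n$. The weights $f_v$ fix the community of each block. Apart from $\Delta_{ij}/\rho$, the summand is a polynomial in the $x_i$ of total degree at most $4m$, whose coefficients have absolute sum at most $C^m$.

Summing a monomial over all labelings gives one factor $\gamma_{kl}^{r,r'}$ times a product of moments, and $M_{k,r}\le C^r$. By (S4), the term is at most $C^md^{-q}\omega^{4m+1}/\sqrt{nd}$. By (S9), these terms total $O\big(\omega^{13}/(d\sqrt{nd})\big)=o(\sigma)$.

*Step 3: the variance.* Expand $\operatorname{Var}\mathsf t$ over partitions of two copies of $(\mathcal V,\mathcal E)$, which together have $2m$ edges. A covariance vanishes unless the copies share a link. In that case $q\ge2$, and $e\ge2m-q+1$ by (S5).

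Consider the expectation of the product and the product of the expectations. Each is bounded by a product with one factor $|\Delta_{ij}|$ for each link of multiplicity one and one factor $C\rho$ for each other link. If $q\le3$, there are at least $2e-2m\ge2$ links of multiplicity one. Arguing as for (S8),
$$\operatorname{Var}\mathsf t\le C^m\rho\Big\{\frac{\epsilon^{\max(2,\,2m-12)}}{d^2}+\sum_{q=4}^{4m}\Big(\frac md\Big)^q\epsilon^{(2m-4q)_+}\Big\}\le C^m\rho\Big(\frac{\epsilon^2}{d^2}+\frac1{d^4}\Big)\kappa^{(2m-16)_+}.$$
Summing standard deviations over the terms of Lemma S1 gives
$$(\operatorname{Var}\mathcal R)^{1/2}\lesssim\epsilon/\sqrt{nd}+\sigma/\sqrt d.$$
This is $o(\sigma+\epsilon^2)$, because $\epsilon/\sqrt{nd}\asymp n^{-1/4}\epsilon\sqrt\sigma$. ∎

The same expansion shows that the centering is stable under changes in the degree moments.

**Lemma S3.** *Let $a\le2$. Let $P'_{ij}=\rho x'_ix'_jW'_{\tau_i\tau_j}$ be regular of type $a$, with $x'_i\asymp1$, $W'_{kl}\asymp1$ and moments $M'_{k,r}$. Suppose that $(nd)^{-1/2}\le\eta\lesssim1/d$ and*
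$$|W'_{kl}-W_{kl}|\le\eta\omega,\qquad|M'_{k,r}-M_{k,r}|\le\eta\omega^r\quad(1\le r\le4L).$$
*Then $\sigma_a(P')/\sigma\to1$ and $|\nu(P')-\nu(P^0)|\lesssim\eta\omega^{24}/d^2$. If also $\eta\lesssim(nd)^{-1/2}$, then $\mu_a(P')=\mu_a(P^0)+o(\sigma)$.*

*Proof.* Use the same scale $d$ for both models, and consider a term (S6) with $s=0$. Drop injectivity and factorize as in Step 2. Including the prefactor from Lemma S1, the result is $d^{-q}$ times a linear combination of products. Each product has $O(m)$ factors among $W_{kl}$, $(W^{-1})_{kl}$, $M_{k,2}^{-1/2}$ and $M_{k,r}$, and the orders of the last factors sum to at most $4m$. The coefficients are the same for both models and have absolute sum at most $C^m$.

Changing one factor at a time bounds the difference between the two models by $C^md^{-q}(\eta\omega^{4m}+1/n)$. Now apply (S9) with $q_0=2$.

By their definitions, $d\bar\mu_a$ and $nd^2\sigma_a^2$ are fixed polynomials in $\rho$ and the same factors, with $r\le4$. They change by $O(\eta\omega^4)$. The remaining claims follow from (S1). ∎

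### S2.3 The quadratic term

**Lemma S4.** *If $P$ is local, there are random variables $\mathcal Z_n\Rightarrow N(0,1)$ such that*
$$Q_a(\tau)=\mu_a(P^0)+\|\mathcal L\Delta\|_F^2+\sigma\mathcal Z_n+o_P(\sigma+\epsilon^2).$$

*Proof.* By (S3) and Lemma S2, it remains to study
$$F_2=\|\mathcal L\Delta'\|_F^2+2\langle\mathcal L\Delta',\mathcal LE\rangle+\|\mathcal LE\|_F^2.$$
The first term is $\|\mathcal L\Delta\|_F^2+O(\epsilon/n+n^{-2})$. The second is centered, with standard deviation
$$\lesssim\sqrt\rho\,\|\mathcal L^*\mathcal L\Delta'\|_F\lesssim(\epsilon+1/n)/\sqrt{nd}.$$
Both errors are $o(\sigma+\epsilon^2)$.

The projections $J_k$ and $UU^\top$ commute, and $\mathbb E\|U^\top EU\|_F^2\lesssim\rho$. With $c_{ijj'}=w_j^\top R_{\tau_i}w_{j'}=O(1/(nd^2))$, Pythagoras' theorem gives
$$\|\mathcal LE\|_F^2=\sum_{i,j}c_{ijj}E_{ij}^2+\Upsilon+O_P\Big(\frac1{nd}\Big),\qquad\Upsilon=\sum_i\sum_{j\ne j'}c_{ijj'}E_{ij}E_{ij'}.$$
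The first sum has variance $O(1/(nd^3))=o(\sigma^2)$ and mean
$$\bar\mu_a(P^0)+\sum_{i,j}c_{ijj}\Delta_{ij}(1-2P^0_{ij})+O\Big(\frac{\epsilon^2}n+\frac1{nd}\Big).$$
If $\Delta\ne0$, the middle term is a combination of the $\gamma_{kl}^{0,2}$ and $\gamma_{kl}^{1,3}$ with coefficients $O(1/d)$. It is $o(\sigma)$ by (S4).

The products $E_{ij}E_{ij'}$ belonging to distinct two-edge paths are uncorrelated. Using $\sum_{i,j}|\Delta_{ij}|\le nd\epsilon$, we obtain
$$\operatorname{Var}\Upsilon=2\sum_i\sum_{j\ne j'}c_{ijj'}^2\operatorname{Var}(A_{ij})\operatorname{Var}(A_{ij'})=\sigma^2\{1+O(\epsilon+1/n)\}.$$

Fix $p\ge3$. The joint cumulant of $p$ such products vanishes unless the union of their paths is connected and every edge occurs at least twice. The union then has $e\le p$ edges and at most $e+1$ vertices, and the joint cumulant is $O(\rho^e)$. Up to a constant depending on $p$, the $p$-th cumulant of $\Upsilon/\sigma$ is therefore at most
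$$\sigma^{-p}(nd^2)^{-p}\sum_{e\le p}n^{e+1}\rho^e\lesssim n^{1-p/2}\to0.$$
Hence $\mathcal Z_n=\Upsilon/\sigma\Rightarrow N(0,1)$. ∎

Theorem 3.1 follows from R, (S1), and Lemmas S2 and S4 with $P=P^0$. ∎

## S3 Proof of Theorem 3.2

We first record three facts used in all the bootstrap proofs. Assume B and take $P^0=P^{(a)}$, so that $\epsilon=\epsilon_a$. The matrices $P$ and $P^0$ have the same block totals $O$, and hence the same $d$. By R, we may compute all statistics with the true labels.

**Lemma S5.** *We have $\chi_a\asymp\epsilon^2$ and $\|\mathcal L\Delta\|_F^2=\chi_a+O(\epsilon^3)$, and (2) holds for a DCBM. Moreover,*
$$\epsilon\lesssim Q_a(\tau)^{1/2}+\|A-P\|/d.\tag{S10}$$

*Proof.* Let $p^{kl}=(d_{il}/O_{kl})_{i\in\mathcal G_k}$. Let $z^k=\mathbf 1/n_k$ if $a=1$, and $z^k=\sum_l(O_{kl}/O_k)p^{kl}$ if $a=2$. These are probability vectors with entries of order $1/n$. The $(k,l)$ blocks of $P$ and $P^0$ are $O_{kl}p^{kl}(p^{lk})^\top$ and $O_{kl}z^k(z^l)^\top$. With $h^{kl}=p^{kl}-z^k$, the corresponding block of $\Delta$ satisfies
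$$\Delta^{kl}=O_{kl}\{h^{kl}(p^{lk})^\top+z^k(h^{lk})^\top\},\qquad\Delta^{kl}\mathbf 1=O_{kl}h^{kl}.\tag{S11}$$
These two identities give $\epsilon^2\asymp n\sum_{k,l}\|h^{kl}\|^2$.

Write $h^{kl}=\bar h^{kl}+tz^k$ with $\bar h^{kl}\perp z^k$. Since $\mathbf 1^\top h^{kl}=0$, we have $|t|\le\sqrt n\|\bar h^{kl}\|$. Hence $\|\bar h^{kl}\|\asymp\|h^{kl}\|$.

Let $\Xi_k$ have columns $O_{kl}\bar h^{kl}$, $l\in[K]$, and let $\Theta=\operatorname{diag}(\|z^l\|)$. Then $B=\Theta O\Theta$ and $U^\top P^0Z=\Theta O$. The rows of $(I-UU^\top)PZ$ in $\mathcal G_k$ form $\Xi_k$, so
$$\chi_a=\sum_k\|\Xi_kO^{-1}\Theta^{-1}R_k\|_F^2.$$
For $a=1$ this is of order $\epsilon^2$. If in addition $P$ is a DCBM, then $h^{kl}=h^k$ does not depend on $l$. In that case $\Xi_kO^{-1}=h^ke_k^\top$, which gives (2).

For $a=2$ we have $\Xi_k\mathbf 1=0$. Every row of $\Xi_kO^{-1}\Theta^{-1}$ is then orthogonal to $\Theta O\mathbf 1$, whose entries are positive and comparable. Deleting coordinate $k$ changes the norm of such a row by a bounded factor. Thus $\chi_2\asymp\epsilon^2$.

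The rows of $(I-UU^\top)\Delta U$ in $\mathcal G_k$ form $\Xi_k\Theta_k$, where
$$\Theta_k=\operatorname{diag}\big(\langle p^{lk},z^l\rangle/\|z^l\|\big)=\{I+O(\epsilon)\}\Theta.$$
This proves $\|\mathcal L\Delta\|_F^2=\chi_a+O(\epsilon^3)$.

Let $\xi$ be the right side of (S10). As $\epsilon\lesssim1$, we may assume that $\xi$ is small. We have $Q_a(\tau)=\|(I-VV^\top)\widehat U\|_F^2$ for a matrix $V$ whose $k$-th column $v_k$ is a unit vector supported on $\mathcal G_k$, with $V=U$ if $a=1$. Hence $\|VV^\top-\widehat U\widehat U^\top\|\le\xi$. Since the range of $\widehat U$ is invariant under $A$,
$$\|(I-VV^\top)PV\|\lesssim\xi d.\tag{S12}$$

By A2, the unit Perron vector $\psi$ of $P$ has entries of order $n^{-1/2}$ and eigenvalue $\lambda\asymp d$. For a small constant $c'$, the matrix $P-c'\lambda\psi\psi^\top$ is entrywise nonnegative and has the positive eigenvector $\psi$. All other eigenvalues of $P$ therefore have modulus at most $(1-c')\lambda$. Davis–Kahan gives $\|(I-VV^\top)\psi\|\lesssim\xi$, and so $|\langle p^{lk},v_l\rangle|\gtrsim n^{-1/2}$.

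The $(k,l)$ block of (S12) now gives $\|(I-v_kv_k^\top)p^{kl}\|\lesssim\xi n^{-1/2}$. The same bound holds for $z^k$, which is either parallel to $v_k$ or a convex combination of the $p^{kl}$. Thus $\|\bar h^{kl}\|\lesssim\xi n^{-1/2}$, proving (S10). ∎

**Lemma S6.** *Let $\bar N_{kl,r}=\sum_{i\in\mathcal G_k}d_{il}d_i^{r-1}$ and $\mathsf u_r=n(\omega d)^r/\sqrt{nd}$. For $1\le r\le4L+1$,*
$$\mathbb E|N_{kl,r}-\bar N_{kl,r}|\le C^rnd^r/\sqrt{nd}.$$
*Consequently $\max_{k,l,r}|N_{kl,r}-\bar N_{kl,r}|/\mathsf u_r=o_P(1)$, and $\widehat O_{kl}/O_{kl}=1+O_P((nd)^{-1/2})$.*

*Proof.* The statistic $N_{kl,r}$ counts tuples $(i,j_1,\dots,j_r)$ in which $i\in\mathcal G_k$, $j_1\in\mathcal G_l$, and the $j$'s are distinct neighbours of $i$. Its mean differs from $\bar N_{kl,r}$ only through tuples with a repeated index. These contribute at most $(r+1)^2n^r(C\rho)^r\le C^rd^r$.

Switching the edge $ij$ changes the count by at most $r(D_i^{r-1}+D_j^{r-1})$. Expanding powers in falling factorials gives $\mathbb ED_i^p\le(d_i+p)^p$, which is at most $(Cd)^p$ for $p\le8L$. The Efron–Stein inequality then gives $\operatorname{Var}N_{kl,r}\le C^rnd^{2r-1}$. This proves the first claim.

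The other claims follow from $\sum_{r\ge1}(C/\omega)^r\to0$ and $N_{kl,1}=\widehat O_{kl}$. ∎

The third fact concerns the bootstrap $p$-value. Bernstein's inequality gives $\max_i|D_i-d_i|\lesssim\sqrt{d\log n}=o(d/\omega)$ with high probability. The interval for $y_i$ in Section 2.3 therefore contains $d_i$, and it extends the range of the expected degrees in that community by $o(d)$. Together with Lemma S6, this shows that each of our fits $\widehat P$ of type $a$ is regular with high probability, with fixed constants and average degree of order $d$.

Theorem 3.1 and Lemma 3.1 hold along every sequence of such models, and hence uniformly over them. Therefore
$$p\text{-value}=1-\Phi\Big(\frac{T_a-\mu_a(\widehat P)}{\sigma_a(\widehat P)}\Big)+o_P(1).\tag{S13}$$

*Proof of Theorem 3.2.* Passing to subsequences, we may assume that $\epsilon\gtrsim1$ or $\epsilon\to0$.

If $\epsilon\gtrsim1$, then (S10) gives $T_1\gtrsim1$ with high probability. By (S13), the rejection probability tends to one. This agrees with the stated formula, since $\chi_1/\sigma\to\infty$.

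Suppose that $\epsilon\to0$. Here $x\equiv1$ and every block sum of $\Delta$ is zero, so (S4) holds. By Lemma S6, Lemma S3 applies to $\widehat P^{(1)}$ with $\eta=(nd)^{-1/2}$, with high probability. Lemmas S4 and S5 then give
$$\frac{T_1-\mu_1(\widehat P^{(1)})}{\sigma_1(\widehat P^{(1)})}=\mathcal Z_n+\{1+o_P(1)\}\frac{\chi_1}\sigma+o_P(1).\tag{S14}$$
Combine this with (S13). ∎

## S4 Proof of Theorem 3.3

Here $P=P^0$, $x_i=d_i/d$ and $W=nd\,\Psi$. The fit $\widehat P^{(2)}$ has $x'_i=D_i/d$ and $W'=W+O_P((nd)^{-1/2})$.

We have $\sum_lN_{kl,r}=\sum_{i\in\mathcal G_k}(D_i)_r$ and $0\le D_i^r-(D_i)_r\le r^2D_i^{r-1}$. Also $\max_iD_i\lesssim d$ with high probability. By Lemma S6, the hypotheses of Lemma S3 hold with $\eta=1/d$, with high probability. Thus
$$\sigma_2(\widehat P^{(2)})/\sigma=1+o_P(1),\qquad\nu(\widehat P^{(2)})-\nu(P)=o_P(d^{-2}).$$

For $j\in\mathcal G_l$, coordinate $k'$ of $w_j$ is $d_j(\Psi^{-1})_{k'l}/(S_{l,2}S_{k',2}^{1/2})$. Therefore
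$$\bar\mu_2(P)=\sum_{k,l}\sum_{k'\ne k}\beta_{klk'}-\sum_{i,j}P_{ij}^2\|R_{\tau_i}w_j\|^2.$$
The first sum has nonnegative terms and is of order $1/d$, which gives $b=O(d^{-2})$. The second is $\rho/d$ times a smooth function of $W$ and the first four moments. Replacing $P$ by its fit changes the second sum by $O_P(\rho/d^2)=o_P(\sigma)$.

Let $\widehat S_{k,r}=\sum_{i\in\mathcal G_k}D_i^r$. Apply Lemma S6 together with the identities $D^2=(D)_2+D$ and $D^3=(D)_3+3(D)_2+D$. Up to errors $O_P(d^{-2}+(nd)^{-1/2})$, this gives
$$\frac{\widehat S_{k,1}}{S_{k,1}}=1,\qquad\frac{\widehat S_{k,2}}{S_{k,2}}=1+\frac{S_{k,1}}{S_{k,2}},\qquad\frac{\widehat S_{k,3}}{S_{k,3}}=1+\frac{3S_{k,2}}{S_{k,3}}.$$
Substituting into $\beta_{klk'}$ and expanding to first order, we obtain
$$\mu_2(\widehat P^{(2)})=\mu_2(P)-b+o_P(\sigma+d^{-2}).$$
Under either hypothesis of the theorem, $d^{-2}\lesssim\sigma+|b|$. Theorem 3.1 and (S13) now give the stated Type-I error. Part (i) follows from $|b|/\sigma\lesssim\sqrt n/d$.

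In part (ii), every bracket in the definition of $b$ equals
$$3\,\frac{S_{1,1}S_{1,3}-S_{1,2}^2}{S_{1,2}S_{1,3}}=\frac{3}{2S_{1,2}S_{1,3}}\sum_{i,j\in\mathcal G_1}d_id_j(d_i-d_j)^2\asymp\frac{\chi_1}d.$$
Hence $b$ is positive and of order $d^{-2}$, and (S1) completes the proof. ∎

## S5 Proof of Theorems 3.4 and 3.5

Say that the fit *passes* if $\mathcal D(y)\le(n\widehat d\,)^{-1/2}$. By Lemma S6, the following hold with high probability, uniformly in $1\le r\le4L+1$:
$$N_{kl,r}=\bar N_{kl,r}+o(\mathsf u_r),\qquad\Big(\frac{\widehat O_{kl}}{\widehat O_k}-\frac{O_{kl}}{O_k}\Big)S_{k,r}=o(\mathsf u_r),\qquad\Big(\frac{\widehat\omega\widehat d}{\omega d}\Big)^r=1+o(1).\tag{S15}$$
The second relation uses $S_{k,r}\le n(Cd)^r$, and the third uses $L/\sqrt{nd}\to0$.

Suppose that (S15) holds and the fit passes. Sum the inequalities defining a pass over $l$, and use $\sum_l\bar N_{kl,r}=S_{k,r}$. This gives
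$$\Big|\sum_{i\in\mathcal G_k}y_i^r-S_{k,r}\Big|\le\{K+o(1)\}\mathsf u_r.$$
So Lemma S3 applies with $\eta=(K+1)/\sqrt{nd}$, and
$$\mu_2(\widetilde P)=\mu_2(P^0)+o(\sigma),\qquad\sigma_2(\widetilde P)=\{1+o(1)\}\sigma.\tag{S16}$$
Substituting the bound on $\sum y_i^r$ back into the same inequalities gives
$$\Big|\bar N_{kl,r}-\frac{O_{kl}}{O_k}S_{k,r}\Big|\le(K+2)\,\mathsf u_r\qquad\text{for all }k,l\text{ and }r\le4L+1.\tag{S17}$$

*Level.* Under a DCBM, $\bar N_{kl,r}=(O_{kl}/O_k)S_{k,r}$. The vector $(d_i)$ is an admissible choice of $y$ with high probability, and (S15) gives $\mathcal D((d_i))=o_P((nd)^{-1/2})$. Hence the fit passes with high probability. Theorem 3.4 follows from (S13), (S16) and Theorem 3.1.

*Power.* Condition (S17) is deterministic. Along a subsequence on which it fails, the fit passes with probability tending to zero, so the power tends to one. Along a subsequence with $\epsilon\gtrsim1$, the power tends to one by (S10) and (S13). We may therefore assume that (S17) holds and $\epsilon\to0$.

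Let $x^r$ denote the entrywise power of $x$, restricted to the relevant community. For $0\le r\le4L$,
$$\frac{O_{kl}}{nd}\,|\langle x^r,h^{kl}\rangle|=\frac{|\bar N_{kl,r+1}-(O_{kl}/O_k)S_{k,r+1}|}{nd^{r+1}}\le\frac{(K+2)\,\omega^{r+1}}{\sqrt{nd}}.$$
By (S11),
$$\gamma_{kl}^{r,r'}=\frac{O_{kl}}{nd}\big\{\langle x^r,h^{kl}\rangle\langle x^{r'},p^{lk}\rangle+\langle x^r,z^k\rangle\langle x^{r'},h^{lk}\rangle\big\}.$$
The inner product of $x^r$ with a probability vector is at most $C^r\le\omega^r$. Thus (S4) holds, and $P$ is local.

On the event that the fit passes, (S16) and Lemmas S4 and S5 give the analogue of (S14) for $T_2$, $\widetilde P$ and $\chi_2$. Off that event, the test rejects. Theorem 3.5 follows from (S13). ∎

## S6 Proof of Proposition 3.1

Pair the nodes of $\mathcal G_1$. Give the two nodes of each pair opposite signs $\xi_i=\pm1$, uniformly and independently across pairs, and put $\xi_i=0$ for all other nodes. Set
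$$P^\xi_{ij}=P^0_{ij}(1+\vartheta\xi_i)(1+\vartheta\xi_j).$$
For $a=1$, use this formula for all $i,j$. For $a=2$, use it only for $i,j\in\mathcal G_1$ and leave the other entries unchanged.

The resulting models are of type $a+1$ and have the same block totals as $P^0$. They satisfy B for large $n$, and (S11) gives $\epsilon_a\asymp\vartheta$.

Let $\xi'$ be an independent copy of $\xi$. Under $P^0$, the likelihood ratio of the mixture over $\xi$ has second moment
$$\mathbb E_{\xi,\xi'}\prod_{i<j}\Big\{1+\frac{(P^\xi_{ij}-P^0_{ij})(P^{\xi'}_{ij}-P^0_{ij})}{P^0_{ij}(1-P^0_{ij})}\Big\}.$$
Use $1+t\le e^t$. Since $P^0$ is constant on blocks and $\sum_i\xi_i=\sum_i\xi'_i=0$, the resulting exponent is at most
$$C\rho\big\{n\vartheta^2(1+|\langle\xi,\xi'\rangle|)+\vartheta^4\langle\xi,\xi'\rangle^2\big\}\le Cd\vartheta^2(1+|\langle\xi,\xi'\rangle|).$$
The variable $\langle\xi,\xi'\rangle$ is twice a sum of at most $n$ independent signs, and $d\vartheta^2\sqrt n\to0$. So the second moment tends to one, and the total variation distance between the mixture and the law under $P^0$ tends to zero.

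The rejection probability of any test, averaged over $\xi$, is therefore within $o(1)$ of its value under $P^0$. Some $\xi$ does no better than this average. ∎
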